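# Consensus-Based Bi-Level Optimization with Finitely Many Agents Withstands Adaptive Attacks for a Polynomially Long Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos, Akash, Li, Riedl and Zhu proved that consensus-based bi-level optimization (CB²O) reaches any prescribed accuracy despite malicious agents. Their theorem concerns infinitely many benign agents and ends when that accuracy is first reached. We prove a guarantee for finitely many benign agents facing any number of attackers who observe the entire past. In dimension $d\ge2$, the benign agents reach accuracy $\varepsilon$ and keep it until any prescribed time $T$. The objectives need only be continuous with a unique bi-level solution, and the initial law need not have mass near that solution. Under Hölder-type conditions, $(T/\varepsilon)^{O(d)}$ benign agents suffice. In the mean-field regime, an inverse temperature growing logarithmically in time gives robustness forever. Explicit attacks show that, in the worst case, $(T/\varepsilon)^{\Omega(d)}$ agents and an inverse temperature of order $d\log(T/\varepsilon)$ are necessary.

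## 1 Introduction

Participants in federated learning average models whose origin they cannot verify. A poisoned model may fit the training loss $L$ as well as an honest one, so [1] proposed to rank models of small loss by a second criterion $G$. The target of training is then
$$
\theta^*:=\operatorname*{arg\,min}_{\theta\in\Theta}G(\theta),\qquad \Theta:=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}L(\theta).\tag{1.1}
$$

**Consensus-Based Bi-Level Optimization.** The CB²O method [2] has hyperparameters $\alpha,\delta_q,R>0$ and $\beta\in(0,1)$. For a probability measure $\varrho$, let $q_s[\varrho]:=\inf\{q:\varrho(L\le q)\ge s\}$ and
$$
Q_\beta[\varrho]:=\Big\{\theta\in B_R(0):L(\theta)\le\frac2\beta\int_{\beta/2}^\beta q_s[\varrho]\,ds+\delta_q\Big\},\qquad
m_{\alpha,\beta}(\varrho):=\frac{\int_{Q_\beta[\varrho]}\theta\, e^{-\alpha G}\,d\varrho}{\int_{Q_\beta[\varrho]}e^{-\alpha G}\,d\varrho}.
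$$
If the denominator vanishes, we set $m_{\alpha,\beta}(\varrho)=0$. The consensus point therefore always lies in $B_R(0)$.

**CB²O in the Presence of Adaptive Attacks.** On a filtered probability space, $N$ benign agents start from i.i.d. samples of $\rho_0$ and follow
$$
d\theta^i_t=-\lambda(\theta^i_t-m_t)\,dt+\sigma|\theta^i_t-m_t|\,dB^i_t,\tag{1.2}
$$
where $(B^1,\dots,B^N)$ is a standard Brownian motion for the filtration. Their empirical measure is $\rho^b_t$. An *attack* is an arbitrary progressively measurable process $\rho^m_t$ of probability measures. Given the benign fraction $w_b\in(0,1]$, we set
$$
\rho_t:=w_b\rho^b_t+(1-w_b)\rho^m_t,\qquad m_t:=m_{\alpha_s,\beta_s}(\rho_s)\quad\text{with } s=\Delta t\,\lfloor t/\Delta t\rfloor.\tag{1.3}
$$
Here $\alpha_t$ and $\beta_t$ are deterministic, measurable and possibly constant, and $\Delta t$ is the length of a communication round. The case $\Delta t=0$ means $s=t$ and is the model of [1].

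For $\Delta t>0$, each non-anticipating strategy of the attackers determines a unique strong solution. For $\Delta t=0$, our guarantees apply to every solution, as in [1]. We also allow $N=\infty$. Then $\rho^b_t$ is the law of a solution of (1.2), and $\rho^m$ is a deterministic measurable curve.

Theorem 2.2 of [1] treats $N=\infty$. It assumes $2\lambda>d\sigma^2$, six conditions A1–A6 on $L$ and $G$, continuity of the attack and of $m_t$, and $\theta^*\in\operatorname{supp}\rho_0$. It shows that $W_2(\rho^b_t,\delta_{\theta^*})$ decays exponentially until it first reaches a given level $\varepsilon$. Its proof takes $\beta\le\exp(-\varepsilon^{-c})$ for some $c>0$, a quantile that only exponentially many agents can resolve. It also leaves open whether the attackers can lead the agents away afterwards. This raises the question:

> *How many benign agents are needed to reach $\theta^*$ under attack, and for how long can they hold it?*

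### 1.1 Contributions

Theorem 2.2 below contains the convergence statement of [1] and strengthens it in four ways.

1. **Finitely many agents.** It holds with high probability for finite $N$, for the original hard quantile, and against adaptive attacks. The required $N$ depends neither on the number of attackers nor on how large $\alpha$ is.
2. **Long horizons.** For $d\ge2$, accuracy persists until any time $T$, with $N$ and $1/\beta$ polynomial in $T$ and $\alpha$ logarithmic in $T$. For $N=\infty$ and time-dependent parameters, $T=\infty$ is allowed.
3. **Weaker assumptions.** Continuity and uniqueness replace A1–A6. Attacks need neither time regularity nor moments. For $d\ge2$, reaching and keeping the accuracy requires no support condition.
4. **Exponentially better parameters.** Under the assumptions of [1], $\beta$ can be polynomially small and $\alpha$ logarithmically large in $1/\varepsilon$ (Corollary 2.3).

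Theorem 3.1 gives a matching lower bound. For an explicit problem in each dimension $d\ge3$, both $\log N$ and $\alpha$ must be of order $d\log(T/\varepsilon)$, and this order suffices.

### 1.2 Related Works

**Consensus-Based Bi-Level Optimization.** The attack-free mean-field theory is due to [2], where the passage to finitely many particles is left open (Remark 1.1 there). The obstacle is that $m_{\alpha,\beta}$ is discontinuous in the Wasserstein distance. The closest finite-particle result we know is by Chao, Sun, Riedl, Khadiv and Etesami [3]. They smooth the quantile and prove convergence in probability at the mean-field hitting time. They do not consider attackers, and their constants depend on $\alpha$, $\beta$, the smoothing and the horizon. They also treat the Euler scheme, which we do not.

**Consensus-Based Optimization.** Combining a quantitative Laplace principle with a lower bound on the mass near the minimizer is the method of Fornasier, Klock and Riedl [4]. Their mass bound, used in [1, 2], is exponentially small in $r^{-2}$ for a ball of radius $r$. We make it polynomial by letting the radius of the test function vary in time, as is customary for parabolic barriers.

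Fornasier and Sun [5] and Sun [6] proved qualitative full-support results for the single-level mean-field equation. Proposition 2.6 is a quantitative counterpart that is uniform over bounded measurable consensus paths. Uniform-in-time mean-field limits such as [7, 8] rely on stability of the consensus map, which is unavailable here. We instead estimate fluctuations in a negative Sobolev norm, an approach going back at least to [9]. Fourier energy estimates for the deterministic equation appear in [6].

**Gradual Attacks.** That small perturbations can accumulate and defeat a defense is known from "boiling frog" poisoning [10] and time-coupled Byzantine attacks [11]. The last attack in Section 3 is of this type.

### 1.3 Organization

Section 2 states and proves the robustness theorem. Section 3 constructs the attacks behind the lower bound, and Section 4 concludes.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $B_r(\theta)$ for closed balls, $B_r:=B_r(0)$ and $\underline L:=\min L$. The error of a measure is
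$$\mathcal W(\varrho):=W_2(\varrho,\delta_{\theta^*})=\Big(\int|\theta-\theta^*|^2d\varrho\Big)^{1/2}.$$
Unless stated otherwise, $C$ depends only on $d,\lambda,\sigma,R,\rho_0$ and may change from line to line.

## 2 Robustness of CB²O Against Adaptive Attacks

**Assumption 2.1.**

- $L$ and $G$ are continuous, and (1.1) has a unique solution $\theta^*$, with $|\theta^*|<R$.
- $\rho_0$ has a finite fourth moment and is not a Dirac mass.
- $\sigma>0$ and $\kappa:=2\lambda-d\sigma^2>0$. We put $\gamma:=\kappa/(4\lambda)\in(0,1/2)$.

For $a>0$, call a triple $(\delta_q,u,r)$ of positive numbers *$a$-admissible* if
$$
\begin{aligned}
&B_r(\theta^*)\subset B_R\cap\{L\le\underline L+\delta_q\}\cap\{G\le G(\theta^*)+u\},\\
&B_R\cap\{L\le\underline L+2\delta_q\}\cap\{G\le G(\theta^*)+2u\}\subset B_a(\theta^*).
\end{aligned}\tag{2.1}
$$
This forces $r\le a$. Admissible triples always exist. The compact sets on the left of the second line decrease to $\{\theta^*\}$ as $\delta_q,u\downarrow0$, so that line holds for all small $\delta_q,u$. The first line then holds for all small $r$ by continuity.

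**Theorem 2.2 (Long-time robustness with finitely many agents).** *Let Assumption 2.1 hold. There are $J,K\ge1$, depending only on $d\sigma^2/\lambda$, and $C\ge1$ with the following property.*

*Fix $\varepsilon\in(0,1)$, $T>0$ and $w_b,\zeta\in(0,1]$. Let $a:=\varepsilon/C$, let $(\delta_q,u,r)$ be $a$-admissible, and let $0\le\lambda\Delta t\le a^2$. Define*
$$
\mu_t:=\zeta\Big(\frac r{1+\lambda t}\Big)^{Kd},\qquad t_*:=\frac J\lambda\log\frac1r,
$$
*and suppose that, for all $t\in[0,T]$,*
$$
0<\beta_t\le w_b\mu_t,\qquad \alpha_t\ge\frac1u\log\frac{2R}{a\,w_b\,\mu_t}.\tag{2.2}
$$
*Then, under any attack, the following statements hold with probability at least $1-C(N\mu_T^3)^{-\gamma}$.*

*(i) If $d\ge2$, then $\mathcal W(\rho^b_t)\le\varepsilon$ for all $t\in[t_*,T]$.*

*(ii) If $d\ge1$ and $\rho_0(B_{r/4}(\theta^*))\ge\zeta$, then for all $t\le\min\{t_*,T\}$,*
$$|m_t-\theta^*|\le\varepsilon\qquad\text{and}\qquad\big|\mathcal W(\rho^b_t)-e^{-\kappa t/2}\,\mathcal W(\rho_0)\big|\le\varepsilon.$$

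*For $N=\infty$, both statements hold deterministically, and $T=\infty$ is allowed.*

For (i) one may take $\zeta=1$. Constant parameters only have to satisfy (2.2) at $t=T$. The attackers enter the hypotheses only through $w_b$, which may be arbitrarily small.

To recover [1, Theorem 2.2], let $N=\infty$ and $\theta^*\in\operatorname{supp}\rho_0$. The weak solutions considered there are marginal flows of (1.2). Indeed, every narrowly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a solution of the martingale problem [12, Theorem 2.5].

By (ii) and (2.4) below, $V:=\mathcal W(\rho^b_t)^2$ satisfies $|V'+\kappa V|\le2\lambda\varepsilon\sqrt V+2\lambda\varepsilon^2$ up to time $t_*$. Let $\varepsilon'$, $\vartheta$ and $T^*$ be the accuracy, rate loss and horizon in [1]. Choose $\varepsilon$ so that this bound is at most $\vartheta\kappa V/2$ whenever $V\ge2\varepsilon'$, and choose $r$ so small that $t_*\ge T^*$. Grönwall's inequality then gives both the decay estimate and the hitting-time window of [1].

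**Corollary 2.3 (Polynomial parameters).** *In addition to Assumption 2.1, let $d\ge2$ and assume one of the following.*

*(a) For some $c_1,c_2,n,h>0$, the function $\Phi:=\max\{L-\underline L,\,G-G(\theta^*)\}$ satisfies $c_1|\theta-\theta^*|^n\le\Phi(\theta)\le c_2|\theta-\theta^*|^h$ on $B_R$.*

*(b) Conditions A1–A5 of [1] hold.*

*Then, for small $\varepsilon$, statement (i) holds with probability at least $0.99$ for parameters satisfying*
$$t_*=O\big(\log(1/\varepsilon)\big),\qquad N,\ w_b/\beta\le\big((1+\lambda T)/\varepsilon\big)^{O(d)}.$$
*The constant in the exponent depends only on $d\sigma^2/\lambda$ and the exponents in (a) or (b). In case (b), $\alpha=O\big(\log\frac{1+\lambda T}{\varepsilon w_b}\big)$ suffices.*

*Proof.* It is enough to exhibit admissible triples. In case (a), take $\delta_q=u=c_1a^n/2$ and $r=(u/c_2)^{1/h}$.

In case (b), with the constants of [1], take $\delta_q=(\eta_La)^{1/\nu_L}/2$, $u=G_\infty/4$ and $r=(\delta_q/H_L)^{1/h_L}$. For small $a$, A2 and continuity give the first line of (2.1). By A3, $L(\theta)\le\underline L+2\delta_q$ implies $\operatorname{dist}(\theta,\Theta)\le a$. If also $\theta\notin B_a(\theta^*)$, then A5 gives $G(\theta)>\min_{B_a(\theta^*)}G+G_\infty\ge G(\theta^*)+2u$. This is the second line. ∎

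Condition (a) allows $\theta^*$ to lie on a continuum of minimizers of $L$, as in overparameterized models. Condition A5 excludes this: applied with $r_G=|\theta-\theta^*|/2$ to points $\theta\in\Theta\setminus\{\theta^*\}$ tending to $\theta^*$, it contradicts the continuity of $G$.

The proof of Theorem 2.2 rests on one observation. Attackers cannot move the benign agents without spreading them out, and agents that have spread out find $\theta^*$ again.

### 2.1 Robust Laplace Principle

The following variant of [1, Proposition 2.3] uses only (2.1).

**Proposition 2.4.** *Let $(\delta_q,u,r)$ be $a$-admissible. If a probability measure satisfies $\varrho(B_r(\theta^*))\ge\mu\ge\beta$, then*
$$|m_{\alpha,\beta}(\varrho)-\theta^*|\le a+2Re^{-\alpha u}/\mu.$$

*Proof.* For $0<s\le\beta$ we have $\underline L\le q_s[\varrho]\le\underline L+\delta_q$. Hence
$$B_r(\theta^*)\subset Q_\beta[\varrho]\subset B_R\cap\{L\le\underline L+2\delta_q\}.$$
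The denominator of $m_{\alpha,\beta}$ is thus at least $\mu e^{-\alpha(G(\theta^*)+u)}$. On $Q_\beta[\varrho]\setminus B_a(\theta^*)$ we have $G>G(\theta^*)+2u$ and $|\theta-\theta^*|\le2R$. The remaining points contribute at most $a$. ∎

### 2.2 Polynomial Lower Bounds for the Mass

For the rest of Section 2, we translate so that $\theta^*=0$ and rescale time so that $\lambda=1$. Put $\chi:=d\sigma^2\in(0,2)$. Then $\kappa=2-\chi$ and $|m_t|\le2R$. The generator of (1.2) is
$$\mathcal L_m=-(x-m)\cdot\nabla+\tfrac{\sigma^2}2|x-m|^2\Delta .$$
The leading coefficient of $\mathcal L_m|x|^{2+2\gamma}$ is $(1+\gamma)(2\sigma^2\gamma-\kappa)$, which is negative because $\sigma^2<2$. By Young's inequality, $\mathcal L_m|x|^{2+2\gamma}\le C-|x|^{2+2\gamma}/C$. Together with the standard maximal estimate for coefficients of linear growth, this gives
$$
\sup_{j\ge0}\ \mathbb E\sup_{t\in[j,j+1]}|\theta^i_t|^{2+2\gamma}\le C\tag{2.3}
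$$
for every progressively measurable $m$ bounded by $2R$.

In Sections 2.2 and 2.3, $m:[0,\infty)\to B_{2R}$ is an arbitrary *deterministic* measurable path. Let $X$ solve (1.2) for this path with $X_0\sim\rho_0$. Denote its law by $\nu_t=\nu_t[m]$, its mean by $c_t$, and set $v_t:=\mathbb E|X_t-c_t|^2$ and $W_t^2:=\mathbb E|X_t|^2=|c_t|^2+v_t$. Itô's formula gives
$$
c'=m-c,\qquad v'=-\kappa v+\chi|m-c|^2,\qquad (W^2)'=-\kappa W^2+2(1-\chi)\,c\cdot m+\chi|m|^2.\tag{2.4}
$$
Consequently $W_t\le C$, and for $s\le t$,
$$
W_t^2\le e^{-\kappa(t-s)/2}W_s^2+C\int_s^te^{-\kappa(t-t')/2}|m_{t'}|^2\,dt'.\tag{2.5}
$$

**Proposition 2.5 (Return to a small ball).** *Let $p:=3d/\chi+8\chi(d+3)$. For $s\le t$ and $0<\eta\le2R$, there is $\ell\in[\eta,2R]$ such that*
$$\chi\int_s^t(|m_{t'}|-\ell)_+^2\,dt'\le\ell^2$$
*and, for all $x\in B_{\ell/2}$,*
$$\mathbb P(X_t\in B_\eta\mid X_s=x)\ge\tfrac25\Big(\frac\eta{2R}\Big)^{4d+12}e^{-p(t-s)}.$$

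*Proof.* Solve $(\ell_{t'}^2)'=-\chi(|m_{t'}|-\ell_{t'})_+^2$ backward from $\ell_t=\eta$. This equation is locally Lipschitz in $\ell>0$ and has the constant solution $2R$. The solution is therefore nonincreasing in time and takes values in $[\eta,2R]$. The first claim follows with $\ell:=\ell_s$.

Let $f(t',x):=(1-|x|^2/\ell_{t'}^2)_+^3$, which is $C^2$ in $x$. Where $f>0$, set
$$y=\frac{|x|^2}{\ell_{t'}^2},\qquad V=\frac{3\sqrt y}{1-y},\qquad z=\frac{|x-m_{t'}|}{\ell_{t'}},\qquad z_0=\Big(\frac{|m_{t'}|}{\ell_{t'}}-1\Big)_+.$$
Then $z_0\le z\le z_0+2$ and $-(\log\ell_{t'}^2)'=\chi z_0^2$. Differentiation, together with $y\le\sqrt y$, gives
$$
\frac{\partial_{t'}f}f\ge-d\sigma^2z^2V,\qquad \frac{|\nabla f|}f=\frac{2V}{\ell_{t'}},\qquad
\frac{\ell_{t'}^2\Delta f}{2f}=\frac{12y}{(1-y)^2}-\frac{3d}{1-y}\ge\frac43V^2-dV-3d.
$$
It follows that
$$
\begin{aligned}
\frac{(\partial_{t'}+\mathcal L_m)f}f&\ge\Big(\frac{\sigma^2z^2V^2}3-2zV\Big)+\sigma^2z^2(V^2-2dV-3d)\\
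&\ge-\frac3{\sigma^2}-\chi(d+3)z^2\ \ge\ -p+2(d+3)(\log\ell_{t'}^2)',
\end{aligned}
$$
where the last step uses $z^2\le2z_0^2+8$. By Itô's formula and Grönwall's inequality,
$$\mathbb E[f(t,X_t)\mid X_s=x]\ge f(s,x)\,(\eta/\ell)^{4d+12}e^{-p(t-s)}.$$
Finally, $f(t,\cdot)\le\mathbf 1_{B_\eta}$, and $f(s,\cdot)\ge27/64$ on $B_{\ell/2}$. ∎

A single agent stops moving when $m$ sits on top of it, but two agents at different places cannot both be stopped. The next proof exploits this.

**Proposition 2.6 (Variance produces mass at the target).** *Let $d\ge2$. There are $J_0\ge2/\kappa$ and $K_0$, depending only on $\chi$, such that the following holds for $0<\eta\le1/C$ and $\tau:=J_0\log(1/\eta)$. If $v_s\ge\eta$, then*
$$\nu_t(B_\eta)\ge\eta^{K_0d}\qquad\text{for all }t\in[s+\tau,s+2\tau].$$

*Proof.* **A two-point subsolution.** For $x,x'\ne0$, put $D=x-x'$, $S=|x|^2+|x'|^2$ and
$$F(x,x'):=\frac{|D|\sqrt S}{|x|^3|x'|^3}.$$
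For $D\neq0$, let $\varphi:=\log F$. With $A:=3-|x|^2/S\in[2,3]$,
$$
\nabla_x\varphi=\frac D{|D|^2}-A\frac x{|x|^2},\qquad
\Delta_x\varphi=(d-2)\Big(\frac1{|D|^2}+\frac1S-\frac3{|x|^2}\Big)+\frac{2|x'|^2}{S^2}.
$$
Writing $g:=|\nabla_x\varphi|$, we claim that
$$
\Delta_x\varphi\ge\frac d{2000|D|^2}-100\,d\,g^2.\tag{2.6}
$$
By scaling we may assume $|D|=1$, so that $|1-A/|x||\le g$.

- If $g\le1/10$, then $20/11\le|x|\le10/3$. Hence $9/11\le|x'|\le13/3$ and $S<30$. This gives $\Delta_x\varphi\ge0.09(d-2)+0.001\ge d/2000$.
- If $g>1/10$, then $1/|x|\le5.5g$, so $\Delta_x\varphi\ge-91dg^2$. Also $d/2000\le dg^2$.

This proves (2.6). Let $k:=32000\,d/\chi^2$, which exceeds $200d$. Acting in the variable $x$,
$$
\frac{\mathcal L_mF^k}{F^k}\ge-k|x-m|g+\frac{\sigma^2k^2}4|x-m|^2g^2+\frac{k\chi|x-m|^2}{4000|D|^2}
\ge-\frac d\chi+\frac{k\chi|x-m|^2}{4000|D|^2}.
$$
Add the same inequality in $x'$ and use $|x-m|^2+|x'-m|^2\ge|D|^2/2$. For every $m$ we obtain
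$$
(\mathcal L_m^x+\mathcal L_m^{x'})F^k\ge\frac{2d}\chi F^k.\tag{2.7}
$$
Since $F^k$ is $C^2$ across $\{D=0\}$, (2.7) holds there as well.

**Hitting a small ball.** Let $X'$ be an independent copy of $X$, and let $P$ be the probability that $X$ visits $B_{\eta/2}$ during $[s,s+\tau]$. If $|x|,|x'|\ge\eta/2$, then $F\le48\eta^{-4}\le\eta^{-5}$. By (2.7), the process $e^{-2d(t-s)/\chi}F^k(X_t,X_t')$, started outside the ball and stopped when either copy enters it, is a bounded submartingale.

Let $F_0:=|D|(1+S)^{-5/2}$, so that $F_0\le\min\{F,1\}$. Optional stopping gives
$$
\mathbb E F_0^k(X_s,X'_s)\le\eta^{-5k}\big(2P+e^{-2d\tau/\chi}\big).\tag{2.8}
$$
Pairs with a member in the ball at time $s$ are included in this bound because $F_0\le1$.

Put $\vartheta:=\gamma/(3+\gamma)$, so that $(1+2\vartheta)/(1-\vartheta)=1+\gamma$. Since $|D|^2\le2S$, we have $|D|^2\le2F_0^\vartheta(1+S)^{1+2\vartheta}$. Hölder's inequality and (2.3) yield
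$$\eta\le v_s=\tfrac12\mathbb E|X_s-X'_s|^2\le C\big(\mathbb EF_0(X_s,X'_s)\big)^\vartheta.$$
Thus $\mathbb EF_0\ge\eta^{2/\vartheta}$ for small $\eta$. Let $k_1:=k(5+2/\vartheta)$ and $J_0:=\max\{k_1\chi/d,\,2/\kappa\}$. Jensen's inequality and (2.8) give $\eta^{k_1}\le2P+\eta^{2k_1}$, and hence $P\ge\eta^{k_1}/4$.

**Returning at a prescribed time.** Apply the strong Markov property at the hitting time, followed by Proposition 2.5. For $t\in[s+\tau,s+2\tau]$,
$$\nu_t(B_\eta)\ge\tfrac1{10}\,\eta^{k_1}\big(\eta/(2R)\big)^{4d+12}\eta^{2pJ_0}.$$
Both $k_1/d$ and $p/d$ are bounded in terms of $\chi$, and the claim follows. ∎

### 2.3 Control of Attacks over Long Horizons

Call a time $s$ *covered* if $\nu_s(B_{r/2})\ge2\big(r/(1+s)\big)^{Kd}$. Covered times will produce an accurate consensus point. Once the agents have concentrated, however, long stretches of time need not be covered. We show that the attackers gain little from them.

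**Proposition 2.7.** *Let $d\ge2$. There are $J,K_1\geq1$, depending only on $\chi$, such that the following holds for $K\ge K_1$, $0<r\le a\le1/C$ and $t\ge J\log(1/r)$. Suppose that $|m_s|\le2a$ whenever $s\le t$ and all times in $[(s-a^2)_+,s]$ are covered. Then $W_t\le Ca$.*

*Proof.* Put $\eta_s:=(r/(1+s))^4$ and $\tau_s:=J_0\log(1/\eta_s)$. With $J:=32J_0$ and $r$ small, we have $t\ge4\tau_t$ and $v_0\ge\eta_0$.

**The last time of large variance.** Let $s$ be the last time in $[0,t-2\tau_t]$ at which $v_s\ge\eta_s$, and put $t_1:=s+2\tau_s\le t$. If $K\ge4K_0+1$, Proposition 2.6 shows that all times in $[s+\tau_s,t_1]$ are covered. Hence $|m|\le2a$ on this interval, except on an initial part of length $a^2$. Since $e^{-\kappa\tau_s/2}\le\eta_s\le a^2$, (2.5) gives $W_{t_1}\le Ca$.

**Small variance prevents motion.** Put $t_0:=\max\{t_1,t-2\tau_t\}$. If $t_0>t_1$, then $v_{t'}<\eta_{t'}$ on $[t_1,t_0]$. By (2.4) and integration by parts,
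$$
\chi\int_{t_1}^{t_0}(1+t')^2|c'_{t'}|^2dt'\le(1+t_0)^2v_{t_0}+\kappa\int_{t_1}^{t_0}(1+t')^2v_{t'}\,dt'\le3r^4.
$$
Since $\int_0^\infty(1+t')^{-2}dt'=1$, the Cauchy–Schwarz inequality gives $|c_{t_0}-c_{t_1}|\le Cr^2$. Whether or not $t_0>t_1$, we conclude that $W_{t_0}\le C_1a$ for a constant $C_1\ge1$.

**A fast escape is detected.** Let $\ell_*:=4C_1a$ and $t'\in[t_0,t]$. Apply Proposition 2.5 on $[t_0,t']$ with radius $\eta_t$, and let $\ell$ be the resulting length. If $\ell<\ell_*$, then
$$
\chi\int_{t_0}^{t'}(|m|-\ell_*)_+^2\le\ell_*^2.\tag{2.9}
$$
If $\ell\ge\ell_*$, then $\nu_{t_0}(B_{\ell/2})\ge3/4$ by Markov's inequality. As $t'-t_0\le2\tau_t$, after enlarging $K_0$ we get
$$
\nu_{t'}(B_{\eta_t})\ge\tfrac3{10}\big(\eta_t/(2R)\big)^{4d+12}\eta_t^{2pJ_0}\ge\eta_t^{K_0d}\ge\Big(\frac r{1+t'}\Big)^{8K_0d}.
$$
The last step uses $t'\ge t/2$. So $t'$ is covered if $K\ge K_1:=8K_0+1$.

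Let $t_2$ be the largest $t'\in[t_0,t]$ satisfying (2.9). Every time in $(t_2,t]$ is covered, so $|m|\le2a\le\ell_*$ on $(t_2+a^2,t]$. Therefore $\int_{t_0}^t(|m|-\ell_*)_+^2\le Ca^2$. Inserting $|m|^2\le2\ell_*^2+2(|m|-\ell_*)_+^2$ into (2.5) gives $W_t\le Ca$. ∎

### 2.4 A Law of Large Numbers for Adaptive Attacks

Now let $N<\infty$, so that $m$ is random. We compare $\rho^b_t$ with $\nu_t:=\nu_t[m]$, the deterministic flow of Section 2.2 evaluated at the realized path. By Grönwall's inequality, $\nu_t[m]$ depends continuously on $m|_{[0,t]}\in L^2$. Thus $\nu$ is a continuous adapted process, and Sections 2.2 and 2.3 apply to it pathwise. This comparison needs no continuity of the consensus map.

Fix a smooth $\phi$ with $\mathbf 1_{B_{1/2}}\le\phi\le\mathbf 1_{B_1}$, and put $\phi_r:=\phi(\cdot/r)$.

**Proposition 2.8.** *Let $m$ be any progressively measurable process with values in $B_{2R}$, and let $k_*:=2+\kappa/\sigma^2$. For $0<r\le1$ and $b>0$,*
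$$
\mathbb P\Big(\sup_{t\le T}\Big|\int\phi_r\,d(\rho^b_t-\nu_t)\Big|\ge b\Big)\le\frac{C(1+T)}{N\,r^{k_*}b^2},\tag{2.10}
$$
$$
\mathbb E\sup_{t\le T}\big|\mathcal W(\rho^b_t)^2-W_t^2\big|^{1+\gamma}\le\frac{C(1+T)}{N^\gamma}.\tag{2.11}
$$

*Proof.* **Estimate (2.10).** Let $U_t(\xi):=\int e^{i\xi\cdot x}\,d(\rho^b_t-\nu_t)(x)$ and $\mathcal D:=\nabla_\xi-im_t$. Since $\mathcal De^{i\xi\cdot x}=i(x-m_t)e^{i\xi\cdot x}$, Itô's formula gives
$$
dU=\Big(-\xi\cdot\mathcal DU+\frac{\sigma^2}2|\xi|^2\,\mathcal D\cdot\mathcal DU\Big)dt+\frac{i\sigma}N\sum_je^{i\xi\cdot\theta^j_t}\,|\theta^j_t-m_t|\;\xi\cdot dB^j_t.
$$
The attack drops out of the energy estimate because
$$2\operatorname{Re}(\bar U\,\mathcal DU)=\nabla|U|^2,\qquad 2\operatorname{Re}(\bar U\,\mathcal D\cdot\mathcal DU)=\Delta|U|^2-2|\mathcal DU|^2.$$
Independence of the initial data gives $\mathbb E|U_0(\xi)|^2\le C|\xi|^2/N$. By (2.3), the expected quadratic variation of $U(\xi)$ per unit time is at most $C|\xi|^2/N$. Hence, for every stopping time $\tau\le T$,
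$$
\mathbb E|U_\tau(\xi)|^2\le\frac{C(1+T)|\xi|^2}N+\mathbb E\int_0^\tau\mathcal L_0|U_t|^2(\xi)\,dt,\tag{2.12}
$$
where $\mathcal L_0$ acts in $\xi$.

We integrate (2.12) against $w(\xi):=|\xi|^{-d}\min\{1,|\xi|^{-k_*}\}$. Since $k_*>2$, the integral $\int|\xi|^2w$ is finite. Moreover, $|U|\le2$ and $U(0)=0$. The quantities $|U|^2$, $|\xi|\,\big|\nabla|U|^2\big|$ and $|\xi|^2\big|\nabla^2|U|^2\big|$ are therefore all bounded by $C|\xi|^2\int|x|^2d(\rho^b_t+\nu_t)$. This justifies Fubini's theorem and makes the boundary terms at $\pm\infty$ vanish in the next display.

Let $g(s)$ be the integral of $|U_t(e^s\omega)|^2$ over unit vectors $\omega$. In polar coordinates,
$$
\int w\,\mathcal L_0|U_t|^2\,d\xi=\frac{\sigma^2}2\int_{\mathbb R}\min\{1,e^{-k_*s}\}\,(g''-k_*g')\,ds=-\frac{\sigma^2k_*}2\,g(0)\le0.
$$
Thus $\mathbb E\int w|U_\tau|^2\le C(1+T)/N$. Fourier inversion, the Cauchy–Schwarz inequality and scaling give
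$$
\Big|\int\phi_r\,d(\rho^b_\tau-\nu_\tau)\Big|^2\le C\int\frac{|\widehat{\phi_r}|^2}w\int w|U_\tau|^2\le Cr^{-k_*}\int w|U_\tau|^2.
$$
Let $\tau$ be the first time the left side reaches $b^2$, capped at $T$. Markov's inequality proves (2.10).

**Estimate (2.11).** Let $y_t:=\int x\,d(\rho^b_t-\nu_t)$ and $z_t:=\int|x|^2d(\rho^b_t-\nu_t)$. As in (2.4),
$$dy=-y\,dt+dM^1,\qquad dz=\big(-\kappa z+2(1-\chi)\,m\cdot y\big)dt+dM^2.$$
Each $M^l$ is an average of $N$ orthogonal local martingales. The $i$-th of these has quadratic variation rate at most $C(1+|\theta^i_t|)^4$.

Let $Z_j:=\max_l\sup_{t\in[j,j+1]}|M^l_t-M^l_j|$. The Burkholder–Davis–Gundy inequality, subadditivity of $x\mapsto x^{(1+\gamma)/2}$ and (2.3) give $\mathbb EZ_j^{1+\gamma}\le CN^{-\gamma}$. Solving the two linear equations and integrating by parts on each unit interval yields
$$\sup_{t\le T}(|y_t|+|z_t|)\le C\Big(|y_0|+|z_0|+\max_{0\le j\le\lfloor T\rfloor}Z_j\Big).$$
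Finally, the fourth moment of $\rho_0$ gives $\mathbb E(|y_0|+|z_0|)^{1+\gamma}\le CN^{-(1+\gamma)/2}\le CN^{-\gamma}$. This proves (2.11). ∎

### 2.5 Proof of Theorem 2.2

**Choice of constants.** Take $J$ from Proposition 2.7; we use the same value when $d=1$. Choose $K\ge\max\{K_1,1/\gamma\}$ so that $Kd\ge k_*$ and $Kd\ge4d+13+pJ$ for all $d\ge1$. Such a $K$ depends only on $\chi$. Since $r\le a=\varepsilon/C$, all smallness conditions on $r$ and $a$ hold once the constant $C$ in the theorem is large.

**The good event.** Let $\mathcal E$ be the event that, for all $t\le T$,
$$\Big|\int\phi_r\,d(\rho^b_t-\nu_t)\Big|\le\mu_T\qquad\text{and}\qquad|\mathcal W(\rho^b_t)^2-W_t^2|\le a^2.$$
For $N=\infty$ we have $\rho^b=\nu$, so $\mathcal E$ is certain. For finite $N$ we may assume $N\mu_T^3\ge1$, as otherwise there is nothing to prove. Our choice of $K$ gives $(1+T)r^{-k_*}\le\mu_T^{-1}$ and $(1+T)a^{-2-2\gamma}\le\mu_T^{-3\gamma}$. By Proposition 2.8,
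$$\mathbb P(\mathcal E^c)\le C(N\mu_T^3)^{-1}+C(N\mu_T^3)^{-\gamma}\le C(N\mu_T^3)^{-\gamma}.$$
From now on we work on $\mathcal E$, where $|\mathcal W(\rho^b_t)-W_t|\le a$. For $s\le T$, Proposition 2.4 and (2.2) give
$$
\nu_s(B_{r/2})\ge2\mu_s\ \Longrightarrow\ \rho_s(B_r)\ge w_b\mu_s\ \Longrightarrow\ |m_{\alpha_s,\beta_s}(\rho_s)|\le2a.\tag{2.13}
$$

**Statement (i).** Covered times satisfy the premise of (2.13), since $\zeta\le1$. As $\Delta t\le a^2$, the hypothesis of Proposition 2.7 holds for every $t\in[t_*,T]$. Hence $\mathcal W(\rho^b_t)\le W_t+a\le Ca$.

**Statement (ii).** For $s\le t_*$, Proposition 2.5 gives
$$\nu_s(B_{r/2})\ge\tfrac25\,\zeta\,\big(r/(4R)\big)^{4d+12}r^{pJ}\ge2\zeta r^{Kd}\ge2\mu_s.$$
By (2.13), $|m_t|\le b:=2a$ for $t\le\min\{t_*,T\}$. Let $H:=\sqrt{W^2+b^2}$. By (2.4),
$$|(H^2)'+\kappa H^2|\le2bW+2b^2\le4bH.$$
Thus $|H'+\kappa H/2|\le2b$, and $|H_t-e^{-\kappa t/2}H_0|\le4b/\kappa$. Since $0\le H-W\le b$,
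$$\big|\mathcal W(\rho^b_t)-e^{-\kappa t/2}\mathcal W(\rho_0)\big|\le(3+8/\kappa)\,a.$$
Taking the constant in $a=\varepsilon/C$ large enough completes the proof. ∎

## 3 Limits of the Robustness of CB²O

We now show that the dependence on $T$, $\varepsilon$ and $d$ has the right order. Let $d\ge3$, $\lambda=d\sigma^2=1$, $R\ge8$ and $\Delta t=0$, and let $\rho_0$ be uniform on $B_1$. We take $w_b=1/9$, which for finite $N$ means $8N$ attackers. Define
$$
\psi(\theta):=|\theta|+18\min\{|\theta_1|,|\theta_2|\},
$$
$$
L(\theta):=\min\big\{\psi(\theta),\,(\big||\theta|-5\big|-2)_+\big\},\qquad G(\theta):=\min\{1,(|\theta|-1)_+\}.
$$
Then $\Theta=\{0\}\cup\{3\le|\theta|\le7\}$ and $\theta^*=0$.

For $a\le1$, the triple $(a/2,\,1/3,\,a/38)$ is $a$-admissible. By Theorem 2.2, for small $\varepsilon$ and $T\ge t_*$ it suffices that $\log N$ and $\alpha$ be an absolute constant times $d\log(T/\varepsilon)$.

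**Theorem 3.1 (Matching lower bound).** *Let $N\in\mathbb N\cup\{\infty\}$, $0<\varepsilon\le1/30$ and $T\ge2\log(1/\varepsilon)$. Let $\alpha,\delta_q>0$ and $\beta\in(0,1)$ be arbitrary constants. If $\mathbb P(\mathcal W(\rho^b_T)\le\varepsilon)\ge1/2$ under every attack, then*
$$\min\{N,e^\alpha\}\ge c_d\max\{T,1/\varepsilon\}^{d/3}\ge c_d\,(T/\varepsilon)^{d/6},$$
*where $c_d>0$ depends only on $d$. The same holds for schedules with $\alpha_t\le\alpha$ and $\beta_t\le1/2$.*

In particular, constant hyperparameters cannot give robustness for all time, even when $N=\infty$. The logarithmic growth of $\alpha_t$ in (2.2) is necessary.

### 3.1 Steering the Consensus Point

Put $\ell:=\min\{\delta_q,1\}$ if $\beta\le1/2$, and $\ell:=1$ otherwise. Let $z:=\frac\ell9(e_1+e_2)$ and $A:=\{\psi\le\delta_q\}\subset B_{\delta_q}$.

**Proposition 3.2.** *Given $\rho^b$, the attackers can choose their positions measurably to achieve either of the following.*

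*(a) The consensus point equals $z$.*

*(b) The consensus point equals any prescribed $m\in B_5$, provided that $\beta\le1/2$, $\delta_q\le1$ and $\rho^b(A)\le e^{-\alpha}/2$.*

*Proof.* Split the attackers into eight groups, each of mass $1/9$.

(a) If $\beta\le1/2$, five groups sit at $0$, so that $Q_\beta=B_R\cap\{L\le\delta_q\}$. If $\beta>1/2$, they sit at a point outside $B_R$ with a very large value of $L$. All quantiles above level $4/9$ are then at least that value, so $Q_\beta=B_R$.

In both cases $Q_\beta$ is symmetric, and $G$ is even. A sixth group copies the benign agents under $\theta\mapsto-\theta$, which cancels their contribution to the numerator. The last two groups sit at $se_1$ and $se_2$ with $0<s\le\ell$. These points belong to $Q_\beta$ and have $G=0$. The consensus point is $s(e_1+e_2)/Z$, where
$$Z=2+5\cdot\mathbf 1_{\beta\le1/2}+2\int_{Q_\beta}e^{-\alpha G}d\rho^b\le9$$
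does not depend on $s$. Take $s=Z\ell/9$.

(b) Place all attackers on the sphere $|\theta|=7$. Then $Q_\beta=A\cup\{3-\delta_q\le|\theta|\le7+\delta_q\}$, with $G=0$ on $A$ and $G=1$ on the shell. The consensus point equals $m$ if the mean position of the attackers is
$$y:=m-\frac18\int_{Q_\beta}(\theta-m)\,e^{\alpha(1-G)}\,d\rho^b.$$
The shell contributes at most $13$ to the norm of the integral, and $A$ at most $3$. Hence $|y|\le7$, and $y$ is the midpoint of two points on the sphere. Put four groups at each. ∎

### 3.2 Proof of Theorem 3.1

Constants in this proof depend only on $d$. Write $n:=\min\{N,e^\alpha\}$.

**A large tolerance permits a bias.** The attackers can hold $m_t\equiv z$. Then $\mathbb EW_2^2(\rho^b_T,\delta_z)\le2e^{-T}\le2\varepsilon^2$, so $W_2(\rho^b_T,\delta_z)\le3\varepsilon$ with probability at least $7/9$. The hypothesis forces $|z|\le4\varepsilon$. Therefore $\beta\le1/2$ and $\delta_q=\ell\le26\varepsilon<1$.

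**Following a prescribed path.** Fix a deterministic path $\bar m:[0,T]\to B_5$, and let $X^i$ be the i.i.d. solutions of (1.2) driven by it. The attackers enforce $\bar m$ using Proposition 3.2(a) when $\bar m_t=z$, and (b) otherwise.

We will call an agent *bad* once its path meets a specified closed space-time set. That set contains $A$ at all times when (b) is used. If the fraction of bad agents exceeds $e^{-\alpha}/2$, the attackers switch permanently to (a). This defines a solution of (1.2)–(1.3).

Let $\pi$ be the probability that $X^1$ becomes bad by time $T$. For finite $N$, the union bound and Markov's inequality show that a switch has probability at most $\min\{N,2e^\alpha\}\pi$. For $N=\infty$, the bad fraction is $\pi$. In both cases,
$$
n\pi\le1/16\quad\Longrightarrow\quad\mathbb P(\text{switch})\le1/8.\tag{3.1}
$$

**A small tolerance permits an immediate takeover.** Take $\bar m\equiv\bar z$ with $|\bar z|=5$, and call an agent bad once it visits $B_{\delta_q}$. Let $f(x):=|x|^{2-d}|x-\bar z|^d$ and $h:=(x-\bar z)\cdot x/|x|^2$. Differentiation gives
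$$
-(x-\bar z)\cdot\nabla f=\big(-d+(d-2)h\big)f,\qquad \frac{|x-\bar z|^2}{2d}\Delta f=\big(d-1-(d-2)h\big)f.
$$
So $\mathcal L_{\bar z}f=-f\le0$ away from $0$. Since $\int f\,d\rho_0\le C$ and $f\ge4^d\delta_q^{2-d}$ on $B_{\delta_q}$, optional stopping gives $\pi\le C\delta_q^{d-2}\le C\delta_q^{d/3}$.

We also have $\mathbb E|X^1_T-\bar z|^2\le26e^{-T}<1/8$. If $n\pi\le1/16$, then (3.1) and Markov's inequality give $W_2(\rho^b_T,\delta_{\bar z})\le1$ with probability at least $3/4$. On that event $\mathcal W(\rho^b_T)\ge4$, contradicting the hypothesis. Thus
$$n\ge c\,\delta_q^{-d/3}\ge c\,\varepsilon^{-d/3}.$$
If $\delta_q\le1/T$, the proof is complete.

**A long horizon permits slow dragging.** Suppose $\delta_q>1/T$, so that $|z|\ge1/(7T)$. Take
$$\bar m_t:=z\,e^{\omega(t-T/2)_+},\qquad\omega:=\frac2T\log\frac5{|z|}\le\frac2T\log(35T).$$
Let $Y_t:=(X^1_t-\bar m_t)/|\bar m_t|$, and call the agent bad once $|Y_t|\ge1/3$ for some $t\ge T/2$.

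We have $\bar m_t=s(e_1+e_2)$ with $s\ge\delta_q/9$, while $\min\{|\theta_1|,|\theta_2|\}\le\delta_q/18$ on $A$. Hence $\operatorname{dist}(\bar m_t,A)\ge s/2>|\bar m_t|/3$. Any agent that visits $A$ after time $T/2$ is therefore bad, as required.

With $\omega_t:=\omega\mathbf 1_{t>T/2}$,
$$dY=-\Big((1+\omega_t)Y+\omega_t\frac z{|z|}\Big)dt+\sigma|Y|\,dB.$$
Let $k:=1+d/2$. Since $\sigma^2(k+d-2)/2\le3/4$, the drift of $|Y|^k$ is at most $k|Y|^{k-1}(\omega_t-|Y|/4)$. On the first half of $[0,T]$ this gives $\mathbb E|Y_{T/2}|^k\le(14T)^ke^{-kT/8}$. On the second half the drift is at most $C\omega^k$. By optional stopping,
$$\pi\le C\big(T^ke^{-kT/8}+T\omega^k\big)\le CT^{-d/3}.$$
If no switch occurs, at least half of the agents have $|Y_T|<1/3$. Since $|\bar m_T|=5$, this implies $\mathcal W(\rho^b_T)>1$. By (3.1), the hypothesis forces $n\pi>1/16$, and so $n\ge c\,T^{d/3}$. ∎

## 4 Conclusions

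Finitely many benign agents running CB²O reach the bi-level solution and remain near it under arbitrary adaptive attacks. The guaranteed holding time is polynomial in their number and exponential in the inverse temperature. On the example of Section 3, the resulting orders of $\log N$ and $\alpha$ are optimal up to absolute constants.

Several questions remain. The constant $K$ is large, and the exact exponent is unknown. In dimension one we obtain only statement (ii). The lower bound uses a malicious majority, a constant tolerance $\delta_q$, and an upper-level objective that is constant near $\theta^*$, which condition A5 of [1] excludes. It does not rule out better bounds for few attackers, for a decreasing tolerance, or for narrower classes of objectives.
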